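# Budgeted Maximum Coverage with Overlapping Costs: The Exact Threshold under the Overlap Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Budgeted Maximization with Overlapping Costs* (BMOC), one selects users of a mailing list so as to cover many important threads while covering at most $B$ unimportant ones. Curtis, Pemmaraju and Polgreen introduced the problem and gave a $\frac12(1-e^{-\alpha})$-approximation for instances that satisfy their *overlap condition*, with parameter $\alpha$, along the run of the greedy algorithm.

We show that for every $\alpha\in(0,1]$ the approximation threshold under this same condition is, unless P = NP,

$$\rho(\alpha)=\max\left\{\frac{2+\alpha-\sqrt{4+\alpha^2}}{2},\ (\sqrt2-1)\,\alpha\right\}.$$

For $\alpha\le1/\sqrt2$, extending each greedy prefix by one user achieves $\rho(\alpha)$. For larger $\alpha$, extending it by $O(1/\varepsilon^2)$ users achieves $\rho(\alpha)-\varepsilon$. Achieving $\rho(\alpha)+\varepsilon$ is NP-hard for every fixed $\varepsilon>0$. At $\alpha=1$ the guarantee rises from $0.316$ to the essentially optimal $\sqrt2-1-\varepsilon$.

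## 1 Introduction

A public health official who follows a clinical mailing list would like to notice the important discussions without reading every post. Curtis, Pemmaraju and Polgreen [5], working with the Emerging Infections Network, proposed tracking a set $S$ of users and reading only the threads that these users join. The reward $r(S)$ counts the important threads that get read, and the cost $c(S)$ counts the unimportant ones. Given a set $U$ of users and a budget $B$, BMOC is the problem

$$\max_{S\subseteq U} r(S)\quad\text{subject to}\quad c(S)\le B.$$

For linear costs this is the budgeted maximum coverage problem of Khuller, Moss and Naor [10], whose approximation threshold is $1-1/e$. Fast greedy methods for linear costs are also well understood, even for monotone submodular rewards. Wolsey [14] obtained the ratio $0.357$. Baliga, Xie and Byju [3] recently showed that the better of the greedy set and the best singleton has worst-case ratio $0.4294\ldots$. Avdiukhin, Yaroslavtsev and Zhou [2] obtained $1/2$ with Greedy+Max, which extends every greedy prefix by one item.

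In BMOC the cost is itself a coverage function, and the problem contains Densest $k$-Subgraph [5]. Submodular budgets have been studied by Iyer and Bilmes [9], and by Padmanabhan et al. [12], whose guarantee has a data-dependent additive error. Van Heuven van Staereling, de Keijzer and Schäfer [8] study a closely related problem in which the covered elements carry the costs.

To explain why greedy selection did well on their data, Curtis et al. introduced the overlap condition. It requires that, at each stage of the greedy run and within each set of remaining users, the average degree of the uncovered important threads be at least $\alpha$ times that of the uncovered unimportant threads. Their main theorem [5, Theorem 3.2] gives the ratio $\frac12(1-e^{-\alpha})$ under this condition. We know of no later improvement under the same hypothesis.

**1.1 Results** We determine the best ratio obtainable in polynomial time under the overlap condition. Write

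$$a=\sqrt2-1,\qquad \rho_1(\alpha)=\frac{2+\alpha-\sqrt{4+\alpha^2}}2,\qquad \rho(\alpha)=\max\{\rho_1(\alpha),\,a\alpha\}.$$

The number $\rho_1(\alpha)$ is the smaller root of $A=(1-A)(\alpha-A)$. It is at least $a\alpha$ exactly when $\alpha\le1/\sqrt2$. For instances satisfying the overlap condition with parameter $\alpha\in(0,1]$, we prove the following.

* Greedy+Max achieves $\rho_1(\alpha)$ with $O(|U|^2)$ evaluations of $r$ and $c$ (Theorem 3.1).
* For $\alpha\ge1/\sqrt2$, extending greedy prefixes by up to $\lceil2/\varepsilon^2\rceil$ users achieves $a\alpha-\varepsilon$ (Theorem 3.2).
* Unless P = NP, no polynomial-time algorithm achieves $\rho(\alpha)+\varepsilon$, even with unit weights (Theorem 4.1).

The first two results hold for arbitrary normalized monotone submodular $r$ and $c$. The improvement over [5] is strict for every $\alpha$, because $\rho_1(\alpha)\ge\frac\alpha2-\frac{\alpha^2}8>\frac12(1-e^{-\alpha})$ on $(0,1]$.

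| $\alpha$ | 0.5 | 0.7 | 0.9 | 1 |
|---|---|---|---|---|
| Guarantee of [5] | 0.197 | 0.252 | 0.297 | 0.316 |
| Threshold $\rho(\alpha)$ | 0.219 | 0.291 | 0.373 | 0.414 |

Curtis et al. remark, without proof, that partial enumeration raises their ratio to $1-1/e$. Theorem 4.1 rules this out for the condition as they define it, unless P = NP. It also shows that the linear-cost ratios $0.4294\ldots$ and $1/2$ do not extend to this setting, even at $\alpha=1$.

## 2 The Model and the Overlap Condition

An instance is a bipartite graph between users and threads, together with a budget $B$. Each thread has a positive weight and is either important or unimportant. For $S\subseteq U$, the values $r(S)$ and $c(S)$ are the total weights of the important and the unimportant threads adjacent to $S$. Section 3 uses only that $r$ and $c$ are monotone, submodular and zero on $\emptyset$, so it also covers the probabilistic model of [5].

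Write $S+u=S\cup\{u\}$, $r(S,X)=r(S\cup X)-r(S)$ and $r(S,u)=r(S,\{u\})$, and likewise for $c$. A user $u\notin S$ *fits* $S$ if $c(S+u)\le B$. The *density* of $u$ at $S$ is $r(S,u)/c(S,u)$. If $c(S,u)=0$, the density is $+\infty$ when $r(S,u)>0$ and $0$ otherwise.

The algorithm GreedyRatio of [5] starts from $S_0=\emptyset$ and forms $S_{t+1}=S_t+u_{t+1}$, where $u_{t+1}$ is a densest user that fits $S_t$. It ends with a set $S_L$ that no user fits. A user that does not fit one prefix fits no later prefix.

The run satisfies the *overlap condition* with parameter $\alpha$ if, for all $0\le t\le L$ and all $X\subseteq U\setminus S_t$,

$$c(S_t,X)\sum_{u\in X}r(S_t,u)\ \ge\ \alpha\, r(S_t,X)\sum_{u\in X}c(S_t,u).\tag{2.1}$$

This is condition (3.2) of [5] with denominators cleared. When the denominators are positive it reads $\deg^+\ge\alpha\deg^-$, where

$$\deg^+=\frac{\sum_{u\in X}r(S_t,u)}{r(S_t,X)},\qquad \deg^-=\frac{\sum_{u\in X}c(S_t,u)}{c(S_t,X)}.$$

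Both averages equal $1$ on a singleton, so the relevant range is $0<\alpha\le1$.

We mostly use the following consequence of (2.1). If some user of $X$ has positive marginal cost at $S_t$, then

$$\sum_{u\in X}\bigl(r(S_t,u)-\theta c(S_t,u)\bigr)\le0\quad\Longrightarrow\quad \alpha\,r(S_t,X)\le\theta\,c(S_t,X).\tag{2.2}$$

## 3 An Augmented Greedy Algorithm for BMOC

**Algorithm 1** Augment($k$)

1. Run GreedyRatio to obtain $S_0,\dots,S_L$.
2. Call $S_t\cup Y$ a *candidate* if $0\le t\le L$, $Y\subseteq U$, $|Y|\le k$ and $c(S_t\cup Y)\le B$.
3. Return a candidate of largest reward.

This takes $O(|U|^{k+1})$ evaluations. Augment(1) is Greedy+Max [2], run with marginal costs. The enumeration comes after the greedy run because (2.1) says nothing about runs started from other sets.

Fix an optimal set $O$. If $B=0$ or $r(O)=0$, then $S_L$ is optimal. Otherwise we scale $r$ and $c$ so that $B=r(O)=1$, which changes neither the run nor (2.1). Put $g_t=r(S_t)$ and $x_t=c(S_t)$. Throughout this section we assume (2.1) and $k\ge1$.

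**3.1 Adding One User** The first lemma finds a step that excludes a valuable optimal user. Bounding the reward of a dense item that does not fit goes back to Wolsey [14], and returning to the last prefix that an optimal item fits is the idea of [2]. The additional difficulty here is that a user's marginal cost can keep falling after the user has stopped fitting.

**Lemma 3.1.** *Let $0<A<1$ and $\kappa=\alpha(1-A)$. Suppose that $A<\kappa$ and that every candidate has reward less than $A$. Then there are an index $i\ge1$ and a user $o\in O\setminus S_i$ that does not fit $S_i$ such that the quantities*

$$x=x_i,\quad h=g_{i-1},\quad s=A-g_i,\quad p=r(S_i,o),\qquad \lambda=\frac A\kappa,\quad\sigma=\frac s\kappa,\quad\pi=\frac p\kappa$$

*satisfy*

* (a) $\alpha(1-h)x_t\le g_t$ *for all* $t\le i$;
* (b) $0<p<A-h$;
* (c) $x\ge(1-\sigma)(1-\pi)$;
* (d) $x(1+\alpha\pi)\le\lambda-\sigma$.

*Proof.* Let $j$ be the first index at which every user that fits $S_j$ has density less than $\alpha(1-g_j)$. It exists because no user fits $S_L$. By the greedy choice,

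$$g_{t+1}-g_t\ge\alpha(1-g_t)(x_{t+1}-x_t)\qquad\text{for } t<j.\tag{3.1}$$

Let $X=O\setminus S_j$, so that $r(S_j,X)\ge1-g_j>0$ and $C:=c(S_j,X)\le1$. Let $o$ be a densest user of $X$ at $S_j$. A user of zero marginal cost fits $S_j$, and so has zero marginal reward by the choice of $j$. Hence $q:=c(S_j,o)>0$. By (2.2), the density of $o$ is at least $\alpha(1-g_j)/C$. In particular $o$ does not fit $S_j$, so $q>1-x_j$.

Let $i\le j$ be the first index such that $o$ does not fit $S_i$. Since $o\in O$, we have $i\ge1$. Summing (3.1) gives (a). The set $S_{i-1}+o$ is a candidate, so submodularity gives (b).

For (c), note that $c(\{o\})\ge c(S_i,o)>1-x$. Therefore

$$C\le q+c(O)-c(\{o\})<q+x.$$

By (3.1), $x_j-x\le(g_j-g_i)/\kappa<\sigma$, and so $q+x>1-\sigma$. Since $p\ge r(S_j,o)\ge\kappa q/C$,

$$1-\pi\le\frac{x}{q+x}\le\frac{x}{1-\sigma}.$$

Finally, (b) gives $\alpha(1-h)\ge\alpha(1-A+p)=\kappa(1+\alpha\pi)$. Substituting this into (a) with $t=i$ gives (d). ∎

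Set $M=1-\alpha(1-\pi)$. Then $(1-\pi)(1+\alpha\pi)=1-\pi M$, so (c) and (d) imply

$$(1-\sigma)\,\pi M\ge1-\lambda.\tag{3.2}$$

**Theorem 3.1.** *If the run of GreedyRatio satisfies the overlap condition with parameter $\alpha\in(0,1]$, then Augment(1) returns a feasible set of reward at least $\rho_1(\alpha)\cdot OPT$.*

*Proof.* Let $A=\rho_1(\alpha)$. The equation $A=(1-A)(\alpha-A)$ gives $\kappa=A(2-A)>A$. Hence $\lambda=1/(2-A)$ and $\alpha(1-\lambda)=A$.

Suppose every candidate has reward less than $A$. Then Lemma 3.1 applies. Since $\pi<\lambda$, we have $M<1-A$, and so $\pi M<\lambda(1-A)=1-\lambda$. This contradicts (3.2). ∎

**3.2 Adding Several Users** For larger $\alpha$ we gain by applying the overlap condition to a set that contains both the greedy user $u_i$ and the optimal users that do not fit $S_i$. If there are few such optimal users, enumeration finds them. If there are many, they control the two sums in (2.1), while $u_i$ still contributes to the reward of the set.

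In this subsection let $1/\sqrt2\le\alpha\le1$, $A=a\alpha$ and $0<\varepsilon<1$. Lemmas 3.2 and 3.3 assume that

$$\text{every candidate has reward at most }A-\varepsilon.\tag{3.3}$$

We have $1/\lambda=\sqrt2+1-\alpha$, so $\lambda\le1/\sqrt2$ and Lemma 3.1 applies. We keep its notation and put

$$b=1-x,\qquad\beta=\alpha b.$$

We will use the bound $\kappa=\alpha(1-a\alpha)\le1-a$ and the identities $a^2=1-2a$, $a+a^2=1-a$ and $(1-a)^2=2a^2$.

**Lemma 3.2.** *Under (3.3),*

* (a) $(1-\sigma)\pi\ge a$ *and* $\sigma\le a$;
* (b) $\beta\ge a+\sigma$;
* (c) $A/(1-x_{i-1})\le(A-h)/b$.

*Proof.* A direct calculation gives

$$\alpha(1-\lambda)-\Bigl(1-\tfrac1{\sqrt2}\Bigr)=\lambda(1-\alpha)\Bigl(\alpha-\tfrac1{\sqrt2}\Bigr)\ge0.\tag{3.4}$$

Since $\pi<\lambda$, it follows that $M\le1/\sqrt2$. By (3.2), $(1-\sigma)\pi\ge\sqrt2(1-\lambda)\ge a$. As $\pi\le1/\sqrt2$, we also get $1-\sigma\ge\sqrt2a=1-a$. This proves (a).

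Parts (c) and (d) of Lemma 3.1 give

$$\frac{x}{1-\pi}\ge1-\sigma\ge1-\lambda+x(1+\alpha\pi).$$

Comparing the outer terms yields $x\pi M\ge(1-\lambda)(1-\pi)$. Thus

$$xM\ge\frac{(1-\lambda)^2}{\lambda}=\lambda+a-\alpha.$$

Using Lemma 3.1(d) again, $\sigma\le\lambda-xM-\alpha x\le\beta-a$. This proves (b).

For (c), Lemma 3.1(c) and part (a) give $x\ge a(1-\pi)/\pi$. Hence, by the AM–GM inequality,

$$b\le\sqrt2-\frac a\pi\le\frac{\pi}{2a}.$$

It follows that $(A-h)/b\ge\kappa\pi/b\ge2a\kappa$.

Next, (3.2) and (3.4) give $\alpha\pi M\ge1-1/\sqrt2$, while $\alpha(1-\pi)M=(1-M)M\le1/4$. So $\pi/(1-\pi)\ge4-2\sqrt2$, and in particular $\pi>0.53$. By parts (a) and (b) of Lemma 3.1,

$$x_{i-1}\le\frac{h}{\alpha(1-h)}\le\frac{\lambda-\pi}{1+\alpha\pi}<0.13.$$

Therefore $A/(1-x_{i-1})<\kappa\lambda/0.87<0.82\,\kappa<2a\kappa$. ∎

Let $N$ be the set of users in $O\setminus S_i$ that do not fit $S_i$, and let $F$ be the set of those that do. Note that $o\in N$. The next lemma says that $F$ adds little to $S_i\cup N$, apart from a bounded number of its members.

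**Lemma 3.3.** *Under (3.3), there is a set $P\subseteq F$ with $|P|<1/\varepsilon$ such that $w=1-r(S_i\cup N\cup P)$ satisfies*

$$\beta w\le\sqrt2\,s\qquad\text{and}\qquad w-s\le a^2.$$

*Proof.* Let $\nu=a$ if $\sigma\le a^2$, and $\nu=1/2$ otherwise. Put

$$\theta=\frac{s}{(1-\nu)b},\qquad\Theta=\frac{s}{\nu b},$$

so that $0<\theta\le\Theta$. Let $t\ge i$ be the first index at which every user that fits $S_t$ has density at most $\theta$. Then $\theta(x_t-x)\le g_t-g_i\le s$, and hence $1-x_t\ge\nu b$.

Let $Q$ be the set of users in $F\setminus S_t$ that do not fit $S_t$. Take $P=Q$ if $|Q|<1/\varepsilon$, and $P=\emptyset$ otherwise. Put $W=F\setminus(S_t\cup P)$ and $X=W+o$.

Adding $F\setminus P$ to $S_i\cup N\cup P$ gains at least $w$, since the result contains $O$. By submodularity, adding it to $S_i+o$ also gains at least $w$. Thus $r(S_t\cup X)\ge g_i+p+w$, and

$$r(S_t,X)\ge p+w-s.\tag{3.5}$$

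Similarly, $r(S_t\cup N\cup P)\le1-w+s$ and $O\subseteq S_t\cup N\cup P\cup W$. Hence

$$v:=r(S_t+o,W)\ge w-s.\tag{3.6}$$

We first show that

$$w-s\le\max\{T_1,T_2\},\qquad T_1=\frac{(1-\beta)s}{(1-\nu)\beta},\qquad T_2=\frac{s}{\nu\beta}-p.\tag{3.7}$$

*Case 1: $|Q|\ge1/\varepsilon$.* Each $u\in Q$ has $c(S_t,u)>\nu b$. It also has $r(S_t,u)\le s-\varepsilon$, because $S_i+u$ is a candidate. So $r(S_t,u)-\Theta c(S_t,u)\le-\varepsilon$. This difference is at most $0$ for the other users of $W$, and at most $1$ for $o$. By (2.2), $\alpha r(S_t,X)\le\Theta c(S_t,X)\le\Theta$. Now (3.5) gives $w-s\le T_2$.

*Case 2: $|Q|<1/\varepsilon$.* Every user of $W$ fits $S_t$ and so has density at most $\theta$. Write

$$p'=r(S_t,o),\quad q=c(S_t,o),\quad C=c(S_t,X),\quad m=\sum_{u\in W}r(S_t,u)\ge v.$$

Then $r(S_t,X)=p'+v$. If $\alpha(p'+v)\le\theta$, then (3.5) again gives $w-s\le T_2$. So assume $\alpha(p'+v)>\theta$. By (2.1),

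$$C(p'+m)\ge\alpha(p'+v)(q+m/\theta).$$

As a function of $m$, the right side has slope greater than $1$ and the left side has slope $C\le1$. The inequality therefore remains true when $m$ is lowered to $v$. This gives $v\le\theta(C/\alpha-q)$.

As in the proof of Lemma 3.1, $C\le q+x$. Hence

$$\frac C\alpha-q=C\Bigl(\frac1\alpha-1\Bigr)+(C-q)\le\frac1\alpha-1+x=\frac{1-\beta}\alpha.$$

With (3.6) we get $w-s\le T_1$. This proves (3.7).

Put $T=(\sqrt2-\beta)s/\beta$. It remains to show that $T_1$ and $T_2$ are at most $\min\{T,a^2\}$. We use parts (a) and (b) of Lemma 3.2 throughout.

*The bound $T_1\le T$.* This is equivalent to $\nu(\sqrt2-\beta)\le a$. We have $\sqrt2-\beta\le1-\sigma$. This is at most $1$ always, and at most $1-a^2=2a$ when $\nu=1/2$.

*The bound $T_2\le T$.* This is equivalent to $\sigma\bigl(1+(1/\nu-\sqrt2)/\beta\bigr)\le\pi$. Since $\beta\ge a+\sigma$ and $\pi\ge a/(1-\sigma)$, it suffices that

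$$\sigma(1-\sigma)(\sigma+1/\nu-1)\le a^2+a\sigma.$$

For $\nu=a$, the left side is at most $\sqrt2\sigma=\sigma+a\sigma$, and $\sigma\le a^2$. For $\nu=1/2$, the inequality reads $(1-a)\sigma-\sigma^3\le a^2$. Its left side increases on $[0,a]$ and equals $a^2$ at $\sigma=a$.

*The bounds by $a^2$.* If $\nu=a$, then

$$T\le\frac s\beta\le\frac{(1-a)\sigma}{a+\sigma}\le\frac{(1-a)a^2}{a+a^2}=a^2.$$

If $\nu=1/2$, then $\beta\ge a+a^2=1-a\ge\kappa$, so

$$T_1=\frac{2(1-\beta)\kappa\sigma}{\beta}\le2(1-\beta)(\beta-a)\le\frac{(1-a)^2}2=a^2.$$

Also, Cauchy–Schwarz gives $\frac2{a+\sigma}+\frac1{1-\sigma}\ge(\sqrt2+1)^2/\sqrt2$. Hence

$$T_2\le\kappa\Bigl(2-\frac{2a}{a+\sigma}-\frac a{1-\sigma}\Bigr)\le(1-a)\Bigl(1-\frac1{\sqrt2}\Bigr)=a^2.\qquad∎$$

**Theorem 3.2.** *Let $0<\varepsilon<1$ and $k=\lceil2/\varepsilon^2\rceil$. If the run of GreedyRatio satisfies the overlap condition with parameter $\alpha\in[1/\sqrt2,1]$, then Augment($k$) returns a feasible set of reward at least $\bigl((\sqrt2-1)\alpha-\varepsilon\bigr)\cdot OPT$.*

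*Proof.* Suppose not. Then (3.3) holds. Take $P$ and $w$ from Lemma 3.3.

If $|N\cup P|\le k$, then $N\cup P\subseteq O$ is a candidate. So $1-w<g_i+A=2A-s$, which gives $w-s>1-2A\ge a^2$. This contradicts Lemma 3.3. Hence $|N|>k-1/\varepsilon\ge1/\varepsilon^2$.

Let $D=(A-h)/b$. We claim that every $u\in N$ satisfies

$$r(S_{i-1},u)-D\,c(S_{i-1},u)\le-\varepsilon.$$

If $u$ fits $S_{i-1}$, then $r(S_{i-1},u)\le A-h-\varepsilon$ and $c(S_{i-1},u)\ge c(S_i,u)>b$. If it does not, then $r(S_{i-1},u)\le r(\{u\})\le A-\varepsilon$ and $c(S_{i-1},u)>1-x_{i-1}$, and Lemma 3.2(c) gives the claim.

Each user of $P+u_i$ is a candidate by itself, so it has reward less than $1/2$. For $X=N\cup P\cup\{u_i\}$ we therefore have

$$\sum_{u\in X}\bigl(r(S_{i-1},u)-D\,c(S_{i-1},u)\bigr)\le-\varepsilon|N|+\frac{|P|+1}2<0.$$

Moreover $r(S_{i-1},X)=1-w-h$ and $c(S_{i-1},X)\le1+x$. Applying (2.2) with a value slightly below $D$ gives

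$$\beta(1-h-w)<(A-h)(1+x).$$

Now use $\beta w\le\sqrt2s$, the bound $A-h\le a\alpha(1-h)$, and Lemma 3.1(a):

$$\begin{aligned}
\alpha(1-h)&<\alpha x(1-h)+x(A-h)+\beta w+A-h\\
&\le\sqrt2\,\alpha x(1-h)+\sqrt2\,s+A-h\\
&\le\sqrt2\,(g_i+s)+A-h\\
&=(\sqrt2+1)A-h=\alpha-h.
\end{aligned}$$

This is impossible, since $\alpha\le1$ and $h\ge0$. ∎

## 4 BMOC is Hard to Approximate Beyond $\rho(\alpha)$

Our hard instances contain two decoy users on which GreedyRatio spends the whole budget. Doing substantially better than the first decoy requires solving a hard covering problem. Most of the work is in verifying (2.1) for every set of users, including at $\alpha=1$. The auxiliary symbols of Section 3 are reused here with new definitions.

**4.1 A Gap Problem** A Label Cover instance is a biregular bipartite graph $(Y,Y',E)$ with alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. We use the following consequence of the PCP theorem and parallel repetition [1, 13]; see [7] for regularity.

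> For every $\gamma>0$ there are constant alphabet sizes for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where no labeling satisfies more than a $\gamma$ fraction of them.

The next lemma is a standard kind of reduction, in the style of those for Set Cover [11, 7] and Red-Blue Set Cover [4, 6]. Its input consists of a finite set $\Omega$, $m$ *tasks*, and a set $V$ of *options*. Each option $v$ has a task $\tau(v)$ and a set $H_v\subseteq\Omega$.

**Lemma 4.1.** *Fix $\delta\le1/2$ with $1/\delta$ a positive integer. Among inputs with $|H_v|\le\delta|\Omega|$ for all $v$, it is NP-hard to distinguish the following cases.*

* *Yes: one can choose an option for every task so that the chosen sets cover at most $\delta|\Omega|$ points.*
* *No: every collection of options that covers at most $(1-\delta)|\Omega|$ points involves at most $\delta m$ tasks.*

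*Proof.* Choose integers $\Lambda$ and $K$ with $(1-\delta)^\Lambda\le\delta/2$ and $(1-\delta/4)^K\le\delta$. Start from Label Cover with $\gamma=\delta/(4\Lambda)$. Define

$$\Omega=Y'\times\{1,\dots,1/\delta\}^{\Sigma'},\qquad\Omega_{y',\ell}=\{(y',f):f(\ell)=1\}.$$

The tasks are the tuples $(y_1,\dots,y_K)\in Y^K$. An option for such a task is a tuple $(\ell_1,\dots,\ell_K)\in\Sigma^K$. Its set is the union of $\Omega_{y',\pi_e(\ell_i)}$ over all $i$ and all edges $e=(y_i,y')$.

If a labeling satisfies all edges, the options that follow it use one set $\Omega_{y',\ell}$ for each $y'$. They cover a $\delta$ fraction of $\Omega$.

Now suppose that no labeling satisfies more than a $\gamma$ fraction of the edges. Consider a collection of options that leaves at least a $\delta$ fraction of $\Omega$ uncovered. Let $\mathcal L(y')$ be the set of labels $\ell$ for which it uses $\Omega_{y',\ell}$. The uncovered fraction is the average of $(1-\delta)^{|\mathcal L(y')|}$ over $Y'$. So at least a $\delta/2$ fraction of the vertices $y'$ have $|\mathcal L(y')|\le\Lambda$. Call these vertices short.

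Let $Y_0$ be the set of left vertices that appear in the collection. Give each of them one label with which it appears. Give each $y'$ with a nonempty list a uniformly random label from $\mathcal L(y')$. An edge from $Y_0$ to a short vertex is then satisfied with probability at least $1/\Lambda$. Such edges thus form at most a $\Lambda\gamma=\delta/4$ fraction of $E$. By biregularity, $|Y_0|\le(1-\delta/4)|Y|$. So at most $|Y_0|^K\le\delta m$ tasks are involved.

Finally, deleting the options with $|H_v|>\delta|\Omega|$ preserves both cases. ∎

**4.2 The Construction** Fix a rational $\alpha\in(0,1]$ and a rational $x$ with $\rho(\alpha)/\alpha<x<1/2$. Put

$$A=\alpha x,\qquad d=\frac x{1-x},\qquad p=\alpha(1-A)(1-x).$$

Since $A>\rho_1(\alpha)$ and $x>a$,

$$p<A\le x,\qquad1-A<d<1,\qquad1-x<x(1+x).$$

Fix a rational $\zeta$ with $0<\zeta<1-A-p$, and define

$$R=1-A-p-\zeta,\qquad G(y)=1-p-(x-p)y.$$

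**Lemma 4.2.** *There is $\Gamma>0$, depending only on $\alpha,x,\zeta$, such that for all $y,z\ge0$ with $y+z\le1$,*

$$A+Rz+\Gamma\le d\,(G(y)+pz)\qquad\text{if }y\le2/3,\tag{4.1}$$

$$p+Rz+\Gamma\le(1-A)(G(y)+pz)\qquad\text{if }y\le2/3,\tag{4.2}$$

$$A+Rz+\Gamma\le G(y),\tag{4.3}$$

$$(A+p)\bigl(1-x-(\tfrac12-x)y\bigr)+(1-x)Rz+\Gamma\le x\,(x+G(y)+pz).\tag{4.4}$$

*Proof.* All the expressions are affine in $(y,z)$. It therefore suffices to check them with $\Gamma=0$ at the three vertices of the triangle. Strict inequality is needed everywhere except for (4.1) and (4.2) at $(1,0)$. The required statements are:

| | $(y,z)=(0,0)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|
| (4.1) | $A<d(1-p)$ | $1-p-\zeta<d$ | $A\le x$ |
| (4.2) | $p<(1-A)(1-p)$ | $\zeta>0$ | $p\le(1-A)(1-x)$ |
| (4.3) | $A+p<1$ | $\zeta>0$ | $A+x<1$ |
| (4.4) | $A(1-x)+p<x(1+x)$ | $(1-x)(1-\zeta)<x(1+x)$ | $A+p<2x$ |

In the first two rows, the first entry follows from the last because $p<x$. For (4.1) at $(0,1)$, the bounds $0<1-d<A<1/2$ give $pd=A(1-A)>(1-d)d$, so $p>1-d$. For (4.4) at $(0,0)$,

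$$A(1-x)+p=(1-x)\bigl(1-(1-\alpha)(1-A)\bigr)\le1-x<x(1+x).$$

The other entries are immediate. ∎

Let $\delta$ be the reciprocal of an integer, sufficiently small in terms of $\alpha,x,\zeta$. Constants in $O(\delta)$ depend only on those three numbers. Given an input of Lemma 4.1, set

$$B=1-3\delta,\qquad D=\frac2\delta,\qquad M=\frac{|V|D}{\delta^4},\qquad\eta=\frac p{mM}.$$

We describe a weighted instance first. The unimportant threads are:

* the set $\Omega$, with total weight $x-\delta$ spread evenly, and one thread $t_0$ of weight $\delta$;
* a *pool* $\Pi$ of total weight $1-p-5\delta$;
* for each option $v$, a *grid* with $D$ rows and $M$ columns, each cell being a thread of weight $\eta/D$.

A column thus weighs $\eta$, a row $p/(mD)$, and a grid $p/m$. The important threads are:

* an ordered set $J$ of total weight $A-p$;
* a set $Z$ of total weight $p$, with a subset $Z_0$ of weight $\delta\eta$;
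* for each task $\tau$, threads $b_{\tau,1},\dots,b_{\tau,D}$ of weight $R/(mD)$ each, and threads $s_{\tau,1},\dots,s_{\tau,M}$ of weight $\eta$ each.

The users are listed below. The two decoys also have private threads, which no other user covers.

| User | Unimportant threads | Important threads |
|---|---|---|
| decoy $f_1$ | $\Omega$, $t_0$ | $J$, all $s_{\tau,j}$, private weight $\eta/2$ |
| decoy $f_2$ | private weight $B-x$ | private weight $2\delta(B-x)$ |
| *large* $(v,i)$, for $v\in V$, $i\le D$ | $H_v$, $\Pi_{v,i}$, row $i$ of grid $v$ | $J$, $Z$, $b_{\tau(v),i}$ |
| *small* $(v,j)$, for $v\in V$, $j\le M$ | $H_v$, $t_0$, column $j$ of grid $v$ | $J_v$, $Z_0$, $s_{\tau(v),j}$ |

Let $h_v\le\delta$ be the weight of $H_v$. The set $J_v$ is the initial segment of $J$ of weight $\alpha(\delta+h_v+\eta)-(1+\delta)\eta$. This number lies in $(0,A-p)$ for small $\delta$, and it gives every small user density exactly $\alpha$ at $\emptyset$.

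The sets $\Pi_{v,i}$ are pairwise independent subsets of the pool, each of weight $1-x$. To construct them, let $\varphi=(1-x)/(1-p-5\delta)\in(1/2,1)$, and let $Q$ be its denominator, a constant. Take $\Pi=\mathbb Z_Q^\ell$ with uniform weights, where $\ell=\lceil\log_2(|V|D+1)\rceil$. Give each large user its own nonzero vector $w\in\{0,1\}^\ell$ and the set

$$\{\xi\in\Pi:\ \langle w,\xi\rangle\bmod Q\in\{0,\dots,\varphi Q-1\}\}.$$

Two distinct nonzero $0/1$ vectors have a $2\times2$ minor equal to $\pm1$, so these sets are pairwise independent.

All weights, including those of the segments $J_v$, have a common denominator of polynomial size. The total weight is also polynomial. Scaling and splitting threads therefore gives an equivalent unit-weight instance in polynomial time.

**Lemma 4.3.** *In the Yes case $OPT\ge1-\zeta$. In the No case $OPT\le A+O(\delta)$.*

*Proof.* In the Yes case, take all large and small users of the chosen options. Their cost is at most $(1-p-5\delta)+p+\delta+\delta=B$. Their reward is $A+p+R=1-\zeta$.

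In the No case, a set with no large user has reward at most $A+O(\delta)$. Consider a feasible set with a large user. It spends at least $1-x$ in the pool, so it does not contain $f_1$. It spends at most $x-3\delta\le(1-\delta)(x-\delta)$ in $\Omega$, so its options involve at most $\delta m$ tasks. Its reward is at most $A+\delta(p+R)+2\delta$. ∎

**4.3 Verifying the Overlap Condition**

**Lemma 4.4.** *Under every tie-breaking rule, GreedyRatio selects $f_1$, then $f_2$, and stops. This run satisfies the overlap condition with parameter $\alpha$.*

*Proof.* At $S_0=\emptyset$, the density of $f_1$ exceeds $\alpha$. Small users have density $\alpha$, large users have density $\alpha d\pm O(\delta)<\alpha$, and $f_2$ has density $2\delta$. So $S_1=\{f_1\}$. No large user fits $S_1$, and small users have density $\delta$ there. So $S_2=\{f_1,f_2\}$, which costs exactly $B$.

At all three prefixes, every remaining user has positive marginal reward and cost. Hence the run stops at $S_2$, and $\deg^\pm$ are defined for every nonempty set $X$ of remaining users.

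Let $X$ contain $n$ large users and $l$ small users, and let $X_1$ be its set of large users. When $n\ge1$, put

$$y=\frac2{n+1},\qquad z=\min\Bigl\{\frac n{mD},\,1-y\Bigr\}.$$

By pairwise independence and the second-moment inequality, $X_1$ covers at least a fraction $n\varphi/(1+(n-1)\varphi)$ of the pool. Since $\varphi\ge1/2$, the uncovered fraction is at most $(1-\varphi)y$. This gives the first of three estimates:

* $X_1$ covers pool weight at least $G(y)-5\delta$;
* $X_1$ covers grid weight at least $pz$, because its rows are disjoint;
* $X_1$ covers threads $b_{\tau,i}$ of total weight at most $R\min\{1,n/(mD)\}\le Rz+3\delta$.

For the last inequality, suppose $z\ne n/(mD)$. Then either $n=1$ and $n/(mD)\le\delta$, or $n>mD/3$ and $1-z=y\le3\delta$.

**The prefix $S_0$.** Let $\mu(X)=\sum_{u\in X}r(\{u\})/\sum_{u\in X}c(\{u\})$. We must show $\mu(X)\ge\alpha\,r(X)/c(X)$. This is clear for singletons, so let $|X|\ge2$. Assume first that $f_2\notin X$.

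*Case 1: $n=0$.* Here $\mu(X)\ge\alpha$, so it suffices to show $r(X)\le c(X)$. If $f_1\in X$, then

$$r(X)=A+\eta/2+\delta\eta\le x+\eta\le c(X).$$

Otherwise, start from a user of $X$ with the longest segment $J_v$. Its reward is at most its cost. Each further user adds reward at most $\eta$ and cost at least $\eta$.

*Case 2: $X=X_1$.* Now $y\le2/3$. The three estimates and (4.1) give $r(X)/c(X)\le d-\Gamma+O(\delta)$, while $\mu(X)\ge\alpha d-O(\delta)$.

*Case 3: $n\ge1$ and $f_1\in X$.* We have

$$\mu(X_1+f_1)\ge\frac{(n+1)A}{n(1-x)+x}-O(\delta)=\frac{\alpha x}{1-x-(\frac12-x)y}-O(\delta).$$

The right side is less than $\alpha$, so the same lower bound holds for $\mu(X)$. On the other hand,

$$r(X)\le A+p+Rz+O(\delta),\qquad c(X)\ge x+G(y)+pz-5\delta.$$

The required inequality follows from (4.4).

*Case 4: $n\ge1$, $f_1\notin X$ and $0<l\eta<\delta^2$.* The small users add less than $\delta^2$ to the reward of $X_1$. Through $t_0$, they add at least $\delta$ to its cost. Hence

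$$\frac{r(X)}{c(X)}\le\max\Bigl\{\frac{r(X_1)}{c(X_1)},\,\delta\Bigr\}.$$

The condition holds for $X_1$ by Case 2 or because $X_1$ is a singleton. Since $\mu(X)\ge\mu(X_1)\ge\alpha\delta$, it holds for $X$.

*Case 5: $n\ge1$, $f_1\notin X$ and $l\eta\ge\delta^2$.* The individual costs of the small users sum to at least $l\delta\ge\delta^3/\eta\ge|V|D/\delta$. Those of the large users sum to at most $|V|D$. So $\mu(X)\ge\alpha(1-\delta)$. Since columns are disjoint,

$$c(X)\ge G(y)+l\eta-5\delta,\qquad r(X)\le A+Rz+l\eta+3\delta.$$

By (4.3), $c(X)-r(X)\ge\Gamma/2$. As $r(X)\le1$, we get $r(X)/c(X)\le1/(1+\Gamma/2)\le1-\delta$.

It remains to add $f_2$ to a nonempty set $X$ that satisfies the condition. If $r(X)/c(X)\le2\delta$, then the same is true of $X+f_2$, and the condition holds because every user has density at least $2\delta$.

Otherwise, put $\psi=c(X)/c(X+f_2)$. Adding $f_2$ multiplies $\deg^--1$ by $\psi$, and multiplies $\deg^+-1$ by $r(X)/r(X+f_2)\ge\psi$. The condition is preserved, since

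$$1-\psi+\psi\deg^+\ge\alpha(1-\psi+\psi\deg^-).$$

**The prefixes $S_1$ and $S_2$.** The threads of $f_2$ are private, so it suffices to treat $S_1$. There a small user retains only $Z_0$ and its column. A large user retains $Z$, its thread $b_{\tau,i}$, its part of the pool and its row. In each case below, $X$ may contain $f_2$.

If $n=0$, then $\deg^-=1\le\deg^+$.

If $n=1$, then $r(S_1,X)\le1$ and $c(S_1,X)\ge1/2$. Each small user repeats important weight $\delta\eta$. Its column meets the row of the large user in at most one cell. Therefore

$$\deg^+\ge1+l\delta\eta=1+\frac{2l\eta}D\ge\deg^-.$$

If $n\ge2$, the unimportant threads of $X$ that $X_1$ does not cover have degree $1$, so they can only lower the average. Among the threads that $X_1$ covers, small users raise only the degrees of grid cells, each by at most $1$. Hence

$$\deg^-\le\frac{n\bigl(1-x+2p/(mD)\bigr)}{G(y)+pz-5\delta},\qquad\deg^+\ge\frac{np}{p+Rz+5\delta}.$$

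Since $p=\alpha(1-A)(1-x)$ and $2p/(mD)\le\delta$, inequality (4.2) gives $\deg^+\ge\alpha\deg^-$ for small $\delta$. ∎

**Theorem 4.1.** *Fix $\alpha\in(0,1]$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm achieves the ratio $\rho(\alpha)+\varepsilon$ on the BMOC instances that satisfy the overlap condition with parameter $\alpha$. This holds even if all threads have unit weight and the sequence selected by GreedyRatio is unique.*

*Proof.* The function $\rho$ is continuous, and the overlap condition with one parameter implies it with every smaller parameter. We may therefore assume that $\alpha$ is rational.

Choose $x$ close to $\rho(\alpha)/\alpha$, then $\zeta$ small, and then $\delta$ small, so that the bounds of Lemma 4.3 satisfy

$$A+O(\delta)<(\rho(\alpha)+\varepsilon)(1-\zeta).$$

By Lemma 4.4, the constructed instance satisfies the overlap condition in both the Yes and the No case. An algorithm with the stated ratio would thus distinguish the two cases of Lemma 4.1. ∎

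## 5 Open Problems

For $\alpha>1/\sqrt2$, approaching the threshold takes $|U|^{O(1/\varepsilon^2)}$ evaluations. We do not know whether a polynomial dependence on $1/\varepsilon$ is possible, or whether $(\sqrt2-1)\alpha$ can be attained exactly. Our guarantees are for Augment, so the exact ratio of the original algorithm Greedy of [5] also remains open.

The hardness proof relies on the overlap condition being required along only one greedy run. It does not exclude better ratios when the condition is also required after other sets of users have been chosen. It would be useful to find such a strengthening that can be tested efficiently on mailing list data.
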